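# The Chvátal-Gomory Closure of a Compact Convex Set via Irreducible Cuts

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the known theorem that the Chvátal-Gomory closure of a compact convex set in $\mathbb{R}^n$ is a rational polytope. This contains the theorem of Dadush, Dey and Vielma [4] on strictly convex bodies and their intersections with rational polyhedra. The proof shows that, for a nonempty compact convex set, all but finitely many Chvátal-Gomory cuts are sums of two cuts with shorter coefficient vectors.

*Key words*: nonlinear integer programming; Chvátal-Gomory closure; integral generating sets

*MSC2020 Subject Classification*: Primary: 90C10; Secondary: 90C25, 52C07

---

**1. Introduction** Suppose that $a\in\mathbb{Z}^n$ and that $\langle a,x\rangle\le d$ holds on a convex set $C\subseteq\mathbb{R}^n$. Then the integer points of $C$ satisfy $\langle a,x\rangle\le\lfloor d\rfloor$. Inequalities obtained by this rounding are called Chvátal-Gomory (CG) cuts [3, 8], and the points satisfying all of them form the CG closure of $C$. A basic question is whether finitely many cuts describe the closure. Schrijver answered it for linear integer programs with rational data.

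THEOREM 1.1 ([10]) *If $P$ is a rational polyhedron, then so is its CG closure.*

Dey and Vielma [6] obtained the same conclusion for rational ellipsoids. Dadush, Dey and Vielma [4] proved it for strictly convex bodies and for their intersections with rational polyhedra. They later extended it to all compact convex sets [5], while Dunkel and Schulz [7] independently treated non-rational polytopes.

The shortest earlier proof for compact convex sets that we know of is due to Braun and Pokutta [2]. Like that of [4], it first controls the closure on the boundary of $C$. A continuity lemma for exposed faces and the Kronecker-Weyl density theorem are used to lift cuts from a face to $C$. Induction on the dimension and a finite cover of the sphere of normal directions then give a polytope that agrees with the closure on the relative boundary. A further argument, in a projected lattice, handles the cuts that remove interior vertices of this polytope.

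Zhu [12] takes a different route. Using the lemmas of Gordan and Dickson and an analysis of the extreme rays of the closed cone of cuts, he shows that finitely many cuts describe the closure as soon as finitely many describe a subset of $C$. That condition must then be verified separately. His results also cover certain unbounded sets, which we do not consider.

In this paper we prove the theorem for all compact convex sets by showing that every sufficiently long cut is the sum of two shorter ones. The proof consists of one approximation lemma, obtained by averaging a trigonometric polynomial, and two convex combinations. It does not examine the faces or the boundary of $C$, lift cuts, construct a polytope inside $C$, or use induction on the dimension. Lower-dimensional sets need no separate treatment, and neither Theorem 1.1 nor any theorem of Diophantine approximation is assumed.

Several ingredients have earlier sources. Finite integral generating sets underlie Schrijver's proof for rational polyhedra, and the difficulty of carrying them over to other convex sets is pointed out in [4]. Zhu [12] also treats cuts as vectors in $\mathbb{Z}^{n+1}$ and compares the members of an infinite sequence of cuts with one fixed member. Averkov [1] uses Dickson's lemma for a similar purpose in the case of rational polyhedra. The averaging method is Weyl's [11], and the use of a high power of a trigonometric polynomial comes from Bohr's proof of Kronecker's theorem (see Chapter XXIII of [9]). Our contribution is the decomposition argument of Lemma 3.1 and Proposition 4.1, which to our knowledge is new.

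Section 2 states the results and outlines the argument. Section 3 proves the approximation lemma, and Section 4 uses it to decompose cuts and complete the proof.

**2. Background and Proof Outline** Throughout, $\|\cdot\|$ denotes the *maximum* norm. The support function of a nonempty compact convex set $C\subseteq\mathbb{R}^n$ is $\sigma_C(a):=\max_{x\in C}\langle a,x\rangle$. It is finite and convex on $\mathbb{R}^n$, and hence continuous.

DEFINITION 2.1 *For a nonempty compact convex set $C\subseteq\mathbb{R}^n$ and $S\subseteq\mathbb{Z}^n$, put*

$$\mathrm{CGC}_S(C):=\{x\in\mathbb{R}^n:\langle a,x\rangle\le\lfloor\sigma_C(a)\rfloor\ \text{ for all }a\in S\}.$$

*The CG closure of $C$ is $\mathrm{CGC}(C):=\mathrm{CGC}_{\mathbb{Z}^n}(C)$.*

As usual, $\mathrm{CGC}(\emptyset):=\emptyset$, and the empty set counts as a rational polytope. We prove the following theorem.

THEOREM 2.1 ([5]) *Let $C\subseteq\mathbb{R}^n$ be a nonempty compact convex set. Then $\mathrm{CGC}(C)=\mathrm{CGC}_S(C)$ for some finite $S\subseteq\mathbb{Z}^n$, and $\mathrm{CGC}(C)$ is a rational polytope.*

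A strictly convex body is a full-dimensional compact convex set whose boundary contains no line segment. Its intersection with a polyhedron is compact and convex, though possibly empty. Both main results of [4], Theorems 2.2 and 2.3 there, therefore follow at once.

COROLLARY 2.1 ([4]) *If $C$ is a strictly convex body and $P$ is a rational polyhedron, then $\mathrm{CGC}(C)$ and $\mathrm{CGC}(C\cap P)$ are rational polytopes.*

**2.1 Proof Outline of Theorem 2.1** An integer $b$ satisfies $b\ge\lfloor\sigma_C(a)\rfloor$ if and only if $\sigma_C(a)<b+1$. Hence the CG cuts $\langle a,x\rangle\le b$ of $C$ correspond exactly to the integer points of

$$U_C:=\{(a,b)\in\mathbb{R}^n\times\mathbb{R}:\sigma_C(a)<b+1\}.\tag{1}$$

This set is open and convex, and it contains the origin. These are the only properties needed to decompose its integer points.

DEFINITION 2.2 *Let $U\subseteq\mathbb{R}^m$. A point $z\in U\cap\mathbb{Z}^m$ is reducible if $z=y+y'$ for some $y,y'\in U\cap\mathbb{Z}^m$ with $\|y\|<\|z\|$ and $\|y'\|<\|z\|$. Otherwise it is irreducible.*

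A reducible cut is implied by two shorter cuts, so it suffices to show that there are finitely many irreducible points. If we ignore integrality, we can write $z=tz+(1-t)z$ with $0<t<1$. More generally, for any $u\in U$ we can write

$$z=t(z-u)+\big((1-t)z+tu\big).\tag{2}$$

The second summand lies in $U$ by convexity. The first lies in $U$ when $t$ is small in terms of $\|u\|$, because the origin is an interior point. It remains to make $t(z-u)$ integral.

In Section 3 we show that every infinite set of integer points has a member $w$ such that, for infinitely many members $z$, the vector $t(z-w)$ is almost integral for some $t$ of a prescribed size. Since $U$ is open, we can remove the error by moving $w$ to a nearby point $u\in U$. The next example shows the purpose of $w$.

EXAMPLE 2.1 *Let $C$ be the Euclidean unit disc. For each integer $M\ge2$, the cut $Mx_1+x_2\le M$ corresponds to $z=(M,1,M)\in U_C$. The second coordinate of $tz$ is $t$, so for $t$ bounded away from $0$ and $1$ the point $tz$ stays away from $\mathbb{Z}^3$, however large $M$ is. For $w=(1,1,1)\in U_C$, on the other hand, $t(z-w)$ is integral whenever $t=j/(M-1)$ with $j\in\{1,\dots,M-1\}$. With $u=w$, equation (2) expresses the cut as the sum of the cuts $jx_1\le j$ and $(M-j)x_1+x_2\le M-j$.*

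**3. Approximation** The following lemma concerns integer points only and makes no use of convexity.

LEMMA 3.1 *Every infinite set $Z\subseteq\mathbb{Z}^m$ contains a point $w$ with the following property. For all $\delta,\eta>0$ there are infinitely many $z\in Z$ such that*

$$\|t(z-w)-y\|<\eta\quad\text{for some }t\in[\delta,2\delta]\text{ and }y\in\mathbb{Z}^m.$$

PROOF. Among the affine subspaces of $\mathbb{R}^m$ that contain infinitely many points of $Z$, let $A$ have the least dimension. Choose distinct points $w,z^1,z^2,\ldots$ in $Z\cap A$ and put $v^i:=z^i-w$. For every $c\in\mathbb{Z}^m$,

$$\text{either}\quad\langle c,v^i\rangle=0\ \text{ for all }i,\qquad\text{or}\quad|\langle c,v^i\rangle|\xrightarrow{i\to\infty}\infty.\tag{3}$$

Indeed, the first alternative holds if $\langle c,\cdot\rangle$ is constant on $A$. Otherwise its level sets in $A$ are affine subspaces of smaller dimension. The integer $\langle c,v^i\rangle$ then takes each value only finitely often, which gives the second alternative.

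Now fix $\delta,\eta>0$. We may assume that $\eta<1/2$. Since $0<\cos(\pi\eta)<1$, there is a positive integer $k$ with $\cos^{2k}(\pi\eta)<(2k+1)^{-m}$. Substituting $\cos(\pi s)=(e^{\mathrm{i}\pi s}+e^{-\mathrm{i}\pi s})/2$, expanding and taking real parts, we obtain

$$f(x):=\prod_{j=1}^m\cos^{2k}(\pi x_j)=\sum_{c\in\{-k,\dots,k\}^m}\alpha_c\cos\big(2\pi\langle c,x\rangle\big),\qquad\alpha_c:=\prod_{j=1}^m4^{-k}\binom{2k}{k+c_j}.$$

The $(2k+1)^m$ coefficients $\alpha_c$ are positive and sum to $f(0)=1$, and $\alpha_0$ is the largest. Hence $\alpha_0\ge(2k+1)^{-m}$.

The mean of $\cos(2\pi st)$ over $t\in[\delta,2\delta]$ equals $1$ if $s=0$, and has absolute value at most $1/(\pi\delta|s|)$ otherwise. By (3), the mean of $\cos(2\pi\langle c,tv^i\rangle)$ therefore tends to $1$ or to $0$ for each $c$, and it equals $1$ for $c=0$. Thus

$$\lim_{i\to\infty}\frac1\delta\int_\delta^{2\delta}f(tv^i)\,dt\ \ge\ \alpha_0\ >\ \cos^{2k}(\pi\eta).$$

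So for every large $i$ there is $t\in[\delta,2\delta]$ with $f(tv^i)>\cos^{2k}(\pi\eta)$. All factors of $f$ lie in $[0,1]$, so $|\cos(\pi tv^i_j)|>\cos(\pi\eta)$ for every $j$. This says that every coordinate of $tv^i$ is at distance less than $\eta$ from an integer. □

**4. CG Closure of a Compact Convex Set** We first carry out the decomposition (2) for an arbitrary open convex neighborhood of the origin, which may be unbounded.

PROPOSITION 4.1 *Let $U\subseteq\mathbb{R}^m$ be an open convex set with $0\in U$. Then $U\cap\mathbb{Z}^m$ has finitely many irreducible points, and each of its points is a finite sum of irreducible points.*

PROOF. The second claim follows from Definition 2.2 by induction on the nonnegative integer $\|z\|$.

For the first claim, suppose that the set $Z$ of irreducible points is infinite, and let $w\in Z$ be given by Lemma 3.1. Choose $\rho>0$ such that $U$ contains the closed balls of radius $\rho$ around $0$ and around $w$. Put

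$$R:=\|w\|+\rho,\qquad\delta:=\frac{\rho}{2(\rho+R)}.$$

By Lemma 3.1 with $\eta=\delta\rho$, there are $z\in Z$ with $\|z\|>R$, $t\in[\delta,2\delta]$ and $y\in\mathbb{Z}^m$ such that $\|t(z-w)-y\|<\delta\rho$. The choice of $\delta$ gives $0<t<1$ and $t/(1-t)\le\rho/R$. Define

$$u:=z-\frac{y}{t},\qquad u':=-\frac{t}{1-t}\,u.$$

We have $\|u-w\|<\delta\rho/t\le\rho$, so $u\in U$ and $\|u\|\le R$. It follows that $\|u'\|\le\rho\le R$, so $u'\in U$ as well. Finally,

$$y=tz+(1-t)u',\qquad z-y=(1-t)z+tu.$$

Each of the integer points $y$ and $z-y$ is thus a strict convex combination of $z$ and a point of $U$ of norm at most $R<\|z\|$. Both therefore lie in $U$ and have norm less than $\|z\|$. This contradicts the irreducibility of $z$. □

The theorem follows by applying this proposition to the set of cuts.

PROOF OF THEOREM 2.1. The set $U_C$ in (1) is open and convex because $\sigma_C$ is continuous and convex. It contains the origin because $\sigma_C(0)=0$. By Proposition 4.1, the set $G$ of its irreducible integer points is finite. Let $S:=\{a:(a,b)\in G\text{ for some }b\}$.

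Take $x\in\mathrm{CGC}_S(C)$. For every $(a,b)\in G$ we have $\langle a,x\rangle\le\lfloor\sigma_C(a)\rfloor\le b$. Every integer point of $U_C$ is a sum of points of $G$, so adding these inequalities gives $\langle a,x\rangle\le b$ for all $(a,b)\in U_C\cap\mathbb{Z}^{n+1}$. This includes $(a,\lfloor\sigma_C(a)\rfloor)$ for every $a\in\mathbb{Z}^n$, so $x\in\mathrm{CGC}(C)$.

The reverse inclusion holds by definition, and hence $\mathrm{CGC}(C)=\mathrm{CGC}_S(C)$ is a rational polyhedron. It is bounded because it satisfies the cuts given by the unit vectors and their negatives. □

REMARK 4.1 *Proposition 4.1 is proved by contradiction, so the argument gives no explicit bound on the size of $S$ or on the norms of its elements.*
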